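# A Sharp Exclusion Radius for Out-Degree Hubs in Superlinear Preferential-Attachment Networks with Fluctuating Lognormal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatial preferential-attachment (PA) model of Li and Wang, node weights follow a time-varying lognormal field and degrees restart in every time segment. We ask where hubs can be located when degrees are carried over instead. We study out-degrees, with bounded segment volumes and PA exponent $\alpha\ge1$. At $\alpha=1$, the degree proportions converge to the log-optimal portfolio of the weights. For $\alpha>1$, surviving hubs repel one another, although distance does not enter the attachment rule. Almost surely, any two hubs at distance $h$ satisfy $\alpha\,\mathbb E\operatorname{sech}^2(Z\sqrt{g(h)/2})\le1$, where $g$ is the semivariogram of the log-weights and $Z$ is standard normal. This holds for every number of nodes, every layout and every mean surface. It is sharp: any two nodes with equal means that satisfy the strict inequality coexist with positive probability. The proof rests on a dimension-free inequality for the softmax of a Gaussian vector. We also show that the largest possible number of hubs in $[0,1]^d$, over all layouts and mean surfaces, has order $(\alpha-1)^{-d/(d+1)}$ as $\alpha\downarrow1$.

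**Index Terms.** Preferential attachment, spatial networks, hub coexistence, Gaussian processes, needle decomposition.

## I. Introduction

Transportation networks commonly have several hubs, and these tend to lie far apart. Preferential attachment (PA) on a fixed set of nodes does not readily produce this pattern. When the node weights are frozen, sublinear reinforcement leaves every node a positive share, and superlinear reinforcement leaves a single winner [2], [3].

Li and Wang [1] introduced a directed PA model whose log-weights form a Gaussian field, correlated in space and autoregressive in time. Each time segment starts with zero degrees and uses one realization of the field. Their limit theorems therefore concern frozen weights. Spatial correlation appears as co-movement of degrees across segments, and at $\alpha=1$ the node with the largest out-weight takes all.

We keep their field and attachment rule, remove the restart, and allow $\alpha>1$. A node can then survive by collecting edges during the segments in which its weight is high. Nearby nodes have high weights in the same segments, so they compete for the same edges. This raises the question of the paper: *how close can two surviving hubs be?*

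For out-degrees and bounded segment volumes, we obtain four results.

1. The degree proportions converge almost surely for every $\alpha\ge1$. At $\alpha=1$, a node takes all exactly when its mean log-weight advantage over each rival is at least the semivariogram between them.
2. We prove a sharp variance inequality for two coordinates of the softmax of an arbitrary Gaussian vector. It shows that additional competitors never let two nodes coexist at a shorter distance than two evenly matched nodes can achieve alone.
3. For $\alpha>1$, we deduce the exact exclusion radius between hubs. For constant means, we also obtain the critical exponent for winner-take-all behavior on every layout. The boundary cases of equality are not decided.
4. For $\alpha>1$, we bound the share of each hub from below in terms of the distance to its nearest hub. The largest number of hubs that a square can support, over all layouts and means, has order $(\alpha-1)^{-2/3}$ as $\alpha\downarrow1$.

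Section II reviews earlier work. Section III defines the model, Section IV states the results, and Section V lists open questions. The supplement contains all proofs.

## II. Related Work

### A. Fixed-Node Reinforcement

Nonlinear urns with fixed weights are analyzed in [2], [3], and [1] treats the directed version for $\alpha\le1$. The closest urn with changing weights is that of van der Hofstad, Holmes, Kuznetsov and Ruszel [4]. There a random subset of colors competes at each step, which amounts to zero–one weights that are independent over time. They show that several colors can survive superlinear feedback, and they compute stability thresholds for particular subset laws and graphs. We use the same notion of stability. Our bound applies to every equilibrium of every Gaussian weight field, with no symmetry assumption.

### B. Fluctuating Fitness and Spatial Competition

The idea that fluctuations permit coexistence goes back to the lottery model of Chesson and Warner [5]. Its interaction with positive feedback is studied for two species in [6]. At $\alpha=1$, our mean-field map is Cover's iteration for the log-optimal portfolio [7]. Arthur [8] described how, under increasing returns and heterogeneous tastes, a successful location shadows similar locations. Theorem 3 determines the extent of such a shadow for Gaussian log-weights and any number of locations. In geometric PA models such as [9], distance enters the attachment rule itself. Here it enters only through the covariance, as in [1].

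### C. Softmax Inequalities and Stochastic Approximation

Work on logit fixed points, such as [10], bounds the sensitivity of the softmax from above in order to prove uniqueness. We need a lower bound on its expected Jacobian, and we know of no earlier form of Theorem 2. The proof uses localization [11] in Klartag's form [12]. It also uses a heat-flow argument modeled on proofs of Bobkov's inequality [13], [14], and a third-moment inequality of the kind studied by Ellis and Newman [15].

The proof of Theorem 1 adapts standard tools. These are the ODE method [16], the Poisson equation [17], and the Łojasiewicz inequality [18]. Avoidance of unstable points goes back to Pemantle [19]. We prove it by comparing two trajectories, an idea used in [20].

## III. Spatial Network Model

### A. Cumulative Specification

There are $N\ge2$ nodes at distinct locations $x_1,\dots,x_N\in\mathbb R^d$, with distances $h_{ij}=\|x_i-x_j\|$. As in [1], the log out-weights in segment $\ell$ are $\mu+s_\ell$. Here $\mu\in\mathbb R^N$, and $(s_\ell)$ is a stationary Gaussian AR(1) sequence with coefficient $|\phi|<1$ and marginal law $\mathcal N(0,\Sigma)$, where
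$$
\Sigma_{ij}=\gamma e^{-h_{ij}/\xi},\qquad \gamma,\xi>0 .
$$
The matrix $\Sigma$ is positive definite. The semivariogram is
$$
g(h)=\gamma(1-e^{-h/\xi}),\qquad\text{so that}\qquad \operatorname{Var}(s_{\ell i}-s_{\ell j})=2g(h_{ij}).
$$

**Assumption 1 (Bounded volumes).** Segment $\ell$ contains a deterministic number $T_\ell$ of edges, with $1\le T_\ell\le T_{\max}<\infty$.

This assumption is in force throughout. Number the edges consecutively across segments, and put $S_t=s_\ell$ when edge $t$ belongs to segment $\ell$. Let $D_i(t)$ be the out-degree of node $i$ after $t$ edges. It is never reset. Define
$$
Y_i(t)=\frac{D_i(t)+1}{t+N},\qquad
P_i(y,s)=\frac{y_i^\alpha e^{\mu_i+s_i}}{\sum_k y_k^\alpha e^{\mu_k+s_k}},
$$
for $y$ in the probability simplex $\Delta_N$. Given the field and the earlier edges, the source $I_t$ of edge $t$ has law $P(Y(t-1),S_t)$. The choice of targets does not affect the sources and plays no role below.

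### B. Quantifying Stability

Let $S\sim\mathcal N(0,\Sigma)$ and $W_i=e^{\mu_i+S_i}$. With $P=P(y,S)$, put
$$
q(y)=\mathbb EP,\qquad L(y)=\mathbb E\{\operatorname{diag}(P)-PP^\top\}.
$$
An *equilibrium* is a point $y\in\Delta_N$ with $q(y)=y$. For $f\in\mathbb R^N$, write $\operatorname{Var}_y f=\sum_iy_if_i^2-(\sum_iy_if_i)^2$. Then $f^\top L(y)f=\mathbb E\operatorname{Var}_Pf$, and at an equilibrium
$$
\operatorname{Var}_yf=\mathbb E\operatorname{Var}_Pf+\operatorname{Var}(f^\top P).\tag{1}
$$
The *competition index* of an equilibrium is
$$
\kappa(y)=\sup_{f:\ \operatorname{Var}_yf>0}\frac{\mathbb E\operatorname{Var}_Pf}{\operatorname{Var}_yf},
$$
with $\kappa=0$ at the vertices $e_i$ of the simplex. It is small when different nodes collect their edges in different segments.

## IV. Theoretical Properties

The first result reduces the long-run behavior to a question about equilibria.

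**Theorem 1.** *For every $\alpha\ge1$, $Y(t)$ converges almost surely to an equilibrium $p$.*

*(i) If $\alpha=1$, then $p$ is the unique maximizer of $\mathbb E\log\sum_iy_iW_i$ on $\Delta_N$. Moreover, $p=e_i$ if and only if $\mu_i-\mu_j\ge g(h_{ij})$ for all $j\ne i$.*

*(ii) If $\alpha>1$, then $\alpha\kappa(p)\le1$ almost surely. Every equilibrium $y$ with $\alpha\kappa(y)<1$ satisfies $\mathbb P(p=y)>0$.*

We call node $i$ a *hub* if $p_i>0$. With constant means, part (i) gives at least two hubs, in contrast with the frozen-weight limit in [1, Theorem 1(ii)].

Equilibria with many hubs have no closed form. The next inequality controls all of them at once. For $Z\sim\mathcal N(0,1)$, let
$$
\lambda(\sigma)=\mathbb E\operatorname{sech}^2(\sigma Z/2).
$$

**Theorem 2.** *Let $G$ be a Gaussian vector in $\mathbb R^n$ with arbitrary mean and covariance. Put $P_k=e^{G_k}/\sum_le^{G_l}$ and $y=\mathbb EP$. Suppose that $\sigma^2=\operatorname{Var}(G_i-G_j)>0$, and let $f=e_i/y_i-e_j/y_j$. Then*
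$$
\mathbb E\operatorname{Var}_Pf\ \ge\ \lambda(\sigma)\operatorname{Var}_yf.\tag{2}
$$
*Equivalently,*
$$
\mathbb E\Big(\frac{P_i}{y_i}-\frac{P_j}{y_j}\Big)^2\le\Big(\frac1{y_i}+\frac1{y_j}\Big)\,\mathbb E\tanh^2(\sigma Z/2).
$$
*Equality holds when $n=2$ and $\mathbb EG_i=\mathbb EG_j$.*

**Remark 1.** One cannot obtain (2) by simply conditioning on the event that $i$ or $j$ is chosen. A third node may tend to win when these two are nearly tied. The conditional law of $G_i-G_j$ is then bimodal, and the pair competes less directly than it would alone. The proof shows that competition with the other nodes always makes up this loss.

Now define
$$
\alpha_c(h)=\frac1{\lambda(\sqrt{2g(h)})}=\frac{1}{\mathbb E\operatorname{sech}^2\big(Z\sqrt{g(h)/2}\big)}.
$$
This function increases continuously and strictly from $1$ to a finite limit $\alpha_c(\infty)$. The *exclusion radius* $h_*(\alpha)$ is the solution of $\alpha_c(h_*)=\alpha$. We set $h_*=\infty$ if $\alpha\ge\alpha_c(\infty)$.

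**Theorem 3.** *Let $\alpha>1$. The following hold for every $N$, every layout, every $\mu$ and every $|\phi|<1$.*

*(i) Almost surely, any two hubs are at distance at least $h_*(\alpha)$.*

*(ii) If $h_{ij}>h_*(\alpha)$ and $\mu_i=\mu_j$, then $p=(e_i+e_j)/2$ with positive probability.*

*(iii) Let $h_{\max}=\max_{i,j}h_{ij}$. If $\alpha>\alpha_c(h_{\max})$, there is almost surely exactly one hub. If $\alpha<\alpha_c(h_{\max})$ and $\mu$ is constant, there is more than one hub with positive probability.*

**Remark 2.** The bound $\operatorname{sech}^2x\ge e^{-x^2}$ gives $\alpha_c(h)\le\sqrt{1+g(h)}$. Hence any two hubs satisfy
$$
g(h_{ij})\ge\alpha^2-1 .
$$
A Taylor expansion gives $h_*(\alpha)\sim2\xi(\alpha-1)/\gamma$ as $\alpha\downarrow1$. The proofs of Theorems 1 and 3 use only that $\Sigma$ is positive definite. For another covariance model, one replaces $2g(h_{ij})$ by $\operatorname{Var}(S_i-S_j)$ in $\alpha_c$.

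The exclusion radius alone would allow on the order of $(\alpha-1)^{-d}$ hubs in a cube. The true maximum is smaller, because a small hub needs more room than a large one.

**Theorem 4.** *(i) Let $\alpha>1$. Almost surely, any two distinct hubs $i$ and $j$ satisfy*
$$
p_i\,g(h_{ij})\ge c_\gamma(1-1/\alpha),\tag{3}
$$
*where $c_\gamma>0$ depends only on $\gamma$. In particular, the number of hubs is bounded in terms of $\alpha$ and $\gamma$ alone.*

*(ii) Let $k_{\max}(\alpha)$ be the largest number of hubs that occurs with positive probability for some finite layout in $[0,1]^d$ and some $\mu$. There are $c,C>0$, depending only on $\gamma,\xi,d$, such that*
$$
c(\alpha-1)^{-d/(d+1)}\le k_{\max}(\alpha)\le C(\alpha-1)^{-d/(d+1)},\qquad 1<\alpha\le2 .
$$

## V. Concluding Remarks

When degrees accumulate across segments, the spatial covariance of the weights determines which nodes can be hubs together. The exclusion radius depends only on $\alpha$ and the semivariogram. It does not depend on the temporal persistence, the mean surface or the number of competitors.

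Several questions remain. We have not decided whether two hubs can lie at distance exactly $h_*$. Theorem 4 concerns the largest possible number of hubs, and the typical number may be smaller. We have also not treated in-degrees, for which self-loop exclusion provides a further route to coexistence.

## References

[1] Z. Li and T. Wang, "Spatial dependence in directed preferential-attachment networks," arXiv:2607.17597, 2026.

[2] F. Chung, S. Handjani, and D. Jungreis, "Generalizations of Pólya's urn problem," *Ann. Comb.*, vol. 7, 2003.

[3] T. Gottfried and S. Grosskinsky, "Asymptotics of generalized Pólya urns with non-linear feedback," arXiv:2303.01210, 2023.

[4] R. van der Hofstad, M. Holmes, A. Kuznetsov, and W. Ruszel, "Strongly reinforced Pólya urns with graph-based competition," *Ann. Appl. Probab.*, vol. 26, 2016.

[5] P. Chesson and R. Warner, "Environmental variability promotes coexistence in lottery competitive systems," *Amer. Nat.*, vol. 117, 1981.

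[6] S. Schreiber, M. Yamamichi, and S. Strauss, "When rarity has costs: coexistence under positive frequency-dependence and environmental stochasticity," *Ecology*, vol. 100, 2019.

[7] T. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[8] W. B. Arthur, "'Silicon Valley' locational clusters: when do increasing returns imply monopoly?" *Math. Social Sci.*, vol. 19, 1990.

[9] J. Jordan and A. Wade, "Phase transitions for random geometric preferential attachment graphs," *Adv. Appl. Probab.*, vol. 47, 2015.

[10] Tongxi Wang, "Sharp spectral thresholds for logit fixed points," arXiv:2605.15651, 2026.

[11] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Struct. Algorithms*, vol. 4, 1993.

[12] B. Klartag, "Needle decompositions in Riemannian geometry," *Mem. Amer. Math. Soc.*, vol. 249, 2017.

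[13] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Invent. Math.*, vol. 123, 1996.

[14] F. Barthe and B. Maurey, "Some remarks on isoperimetry of Gaussian type," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 36, 2000.

[15] R. Ellis and C. Newman, "Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability," *Trans. Amer. Math. Soc.*, vol. 237, 1978.

[16] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, 1999.

[17] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[18] V. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, 2015.

[19] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

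[20] C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan, "How to escape saddle points efficiently," *Proc. ICML*, 2017.

# Supplementary Material

## S1. Deferred Proofs

The positive constants $c$ and $C$ may change from line to line.

### A. Proof of Theorem 1 (Degree-Proportion Limits)

Put $a_t=1/(t+N)$, $F(y)=q(y)-y$ and $\mathcal F_t=\sigma(S_k,I_k:k\le t)$. Then
$$
Y(t)=Y(t-1)+a_t\{e_{I_t}-Y(t-1)\}.
$$
Since $\alpha\ge1$ and $\sum_ky_k^\alpha\ge N^{1-\alpha}$ on $\Delta_N$, the derivatives $\partial_yP$, $\partial_sP$ and $\partial_y\partial_sP$ are continuous and bounded by $Ce^{C|s|}$. In particular, $F$ is $C^1$.

We first bound the noise. For later use, we allow the means to be perturbed.

**Lemma S1.** *Suppose that edge $t$ uses the mean $\mu+\theta_t$, where $\theta_t$ is deterministic and $|\theta_t|\le1$. Let $q_t(y)=\mathbb EP(y,S+\theta_t)$ and*
$$
M_{n,m}=\sum_{t=n+1}^ma_t\{e_{I_t}-q_t(Y(t-1))\}.
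$$
*Then $\mathbb E[\sup_{m\ge n}|M_{n,m}|\mid\mathcal F_n]\le Ce^{C|S_n|}n^{-1/2}$, with $C$ independent of $(\theta_t)$.*

*Proof.* Define
$$
\nu_t(y,s)=\sum_{k>t}a_k\big\{\mathbb E[P(y,S_k+\theta_k)\mid S_t=s]-q_k(y)\big\}.
$$
Given $S_t=s$, we have $S_k=\phi^js+R$, where $R$ is Gaussian and $j\ge\lfloor(k-t)/T_{\max}\rfloor$. Replacing $s$ by an independent copy of $S$ gives the stationary law. By the derivative bounds, the expression in braces and its $y$-derivative are therefore at most $C\rho^{k-t}e^{C|s|}$ for some $\rho<1$. Hence $|\nu_t|+|\partial_y\nu_t|\le Ca_te^{C|s|}$.

By the Markov property of the field,
$$
d_t=a_t\{e_{I_t}-q_t(Y(t-1))\}+\nu_t(Y(t-1),S_t)-\nu_{t-1}(Y(t-1),S_{t-1})
$$
is a martingale difference. Summing gives
$$
M_{n,m}=\sum_{t=n+1}^md_t+\nu_n(Y(n),S_n)-\nu_m(Y(m),S_m)+\sum_{t=n+1}^mO\big(a_t^2e^{C|S_t|}\big).
$$
Apply Doob's inequality to the first term and $\sup_m|\nu_m|^2\le\sum_m|\nu_m|^2$ to the third. The claim follows from $\mathbb E[e^{C|S_t|}\mid\mathcal F_n]\le C'e^{C|S_n|}$ and $\sum_{t\ge n}a_t^2\le C/n$. ∎

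*Step 1: the limit set.* Take $\theta_t=0$ and $\epsilon_k=2^{-k/3}$. By Lemma S1 and Borel–Cantelli, $\sup_m|M_{2^k,m}|=O(\epsilon_k)$ almost surely. Put $z_k=Y(2^k)$. By Gronwall's inequality, for $2^k\le t\le2^{k+1}$ the point $Y(t)$ is within $O(\epsilon_k)$ of the solution of $\dot y=F(y)$ started at $z_k$ and run for time $\log(t/2^k)$. If $\Theta$ is the flow map at time $\log2$, then
$$
z_{k+1}=\Theta(z_k)+O(\epsilon_k).\tag{S1}
$$

Consider the potential
$$
\Psi(y)=\frac1\alpha\,\mathbb E\log\sum_iy_i^\alpha W_i-\sum_iy_i .
$$
We have $F_i=y_i\partial_i\Psi$, so $\Psi$ increases strictly along nonconstant orbits. The equilibria with support $H$ are the critical points of $\Psi$ restricted to $(0,\infty)^H$. This restriction is real analytic, because it extends holomorphically to $|\arg y_i|<\pi/(4\alpha)$. By Sard's theorem, the values of $\Psi$ at equilibria form a null set.

We now use [16, Theorem 5.7 and Proposition 6.4]. These apply to a bounded path that asymptotically tracks a semiflow on time windows of fixed length. If the semiflow has a strict Lyapunov function whose equilibrium values have empty interior, then the limit set of the path is a compact connected set of equilibria on which that function is constant. Denote the limit set of $Y$ by $\mathcal L$, and the constant value by $\Psi^*$.

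*Step 2: the case $\alpha=1$.* Since $\Sigma$ is positive definite, $\Psi$ is strictly concave on $\Delta_N$. There is thus at most one equilibrium with each support, and so $Y(t)$ converges. A point $y$ maximizes $\Psi$ exactly when
$$
\mathbb E\Big[\frac{W_i}{\sum_ky_kW_k}\Big]\le1\quad\text{for all }i.\tag{S2}
$$

Suppose that an equilibrium $y$ violates (S2) at $i$. Choose $\epsilon>0$ so that the bounded Lipschitz function $b(S)=W_i/\sum_k(y_k+\epsilon)W_k$ has mean $\beta>1$. The sum
$$
X_n=\sum_{t\le n}\frac{\mathbf 1\{I_t=i\}}{D_i(t-1)+1}
$$
is a harmonic number, so $X_n\le1+\log n$. Given the whole field, its compensator is
$$
\sum_{t\le n}a_{t-1}\frac{e^{\mu_i+S_{t,i}}}{\sum_kY_k(t-1)e^{\mu_k+S_{t,k}}},
$$
and the martingale part has variance at most $\sum_kk^{-2}$. The sum $\sum_{t\le n}a_{t-1}\{b(S_t)-\beta\}$ also has bounded variance, because the covariances of $b(S_t)$ decay geometrically. On $\{Y(t)\to y\}$, the terms of the compensator are eventually at least $a_{t-1}b(S_t)$. Hence $X_n\ge\beta\log n-O_{\mathbb P}(1)$ on this event, which must therefore be null.

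The limit is thus the maximizer. The criterion for $p=e_i$ follows from (S2) and $\mathbb E[W_j/W_i]=\exp\{\mu_j-\mu_i+g(h_{ij})\}$.

*Step 3: convergence for $\alpha>1$.* We have $q_i(y)\le Cy_i^\alpha$, so the nonzero coordinates of equilibria are bounded away from zero. Since $\mathcal L$ is connected, all its points have the same support $H$. For $i\notin H$, we have $F_i(y)\le-y_i/2$ near $\mathcal L$, and (S1) gives $z_{k,i}=O(\epsilon_k)$. We may therefore delete these coordinates of $z_k$ and renormalize without affecting (S1).

Work on $(0,\infty)^H$ and let $b_k=|\nabla\Psi(z_k)|$. Near $\mathcal L$, the norms $|F|$ and $|\nabla\Psi|$ are comparable, and $|F|$ changes by a bounded factor along an orbit of duration $\log2$. Hence, for large $k$,
$$
|z_{k+1}-z_k|\le C(b_k+\epsilon_k),\qquad
\Psi(z_{k+1})-\Psi(z_k)\ge cb_k^2-C\epsilon_k .
$$
For large $C'$, the sequence $E_k=\Psi^*-\Psi(z_k)+C'\epsilon_k$ satisfies $E_k-E_{k+1}\ge c(b_k^2+\epsilon_k)$ and decreases to zero.

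The Łojasiewicz inequality for analytic functions and compactness give $\vartheta\in[1/2,1)$ such that $|\Psi-\Psi^*|^\vartheta\le C|\nabla\Psi|$ near $\mathcal L$. Thus $E_k^\vartheta\le C(b_k+\sqrt{\epsilon_k})$, and
$$
E_k^{1-\vartheta}-E_{k+1}^{1-\vartheta}\ge(1-\vartheta)\frac{E_k-E_{k+1}}{E_k^\vartheta}\ge c\,b_k .
$$
So $\sum_kb_k<\infty$, and $z_k$ converges to an equilibrium. By Step 1, $Y(t)$ has the same limit.

*Step 4: stable equilibria.* Let $\alpha>1$, and fix an equilibrium $y$ with support $H$. The matrix $Dq(y)$ equals $\alpha L(y)\operatorname{diag}(1/y_i)$ on $H\times H$ and vanishes elsewhere. Therefore $J=DF(y)$ is self-adjoint for the norm
$$
|z|^2=\sum_{i\in H}z_i^2/y_i+\sum_{i\notin H}z_i^2,
$$
which we use in Steps 4 and 5. Its eigenvalues are at least $-1$, and the largest is $\alpha\kappa(y)-1$. For every $\eta>0$, there is an open ball $B\subset\Delta_N$ about $y$ on which
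$$
|F(y')-F(y'')-J(y'-y'')|\le\eta|y'-y''|.\tag{S3}
$$

Suppose that $\alpha\kappa(y)-1=-2\eta<0$. Then $y$ is the only equilibrium in $B$. As long as $Y$ stays in $B$, the vector $\zeta_t=Y(t)-y-M_{n,t}$ satisfies
$$
|\zeta_t|\le(1-\eta a_t)|\zeta_{t-1}|+Ca_t\sup_m|M_{n,m}|.
$$
For large $n$, there is positive probability that $|S_n|\le1$ and that $Y(n)$ lies in the concentric ball of half the radius. By Lemma S1, the process then stays in $B$ forever with conditional probability at least $1/2$. On that event, $p=y$.

*Step 5: unstable equilibria.* Suppose that $\alpha\kappa(y)>1$. We show that, for a small enough ball $B$ about $y$, every event
$$
\mathcal A=\{Y(t)\in B\text{ for all }t\ge n_0\}
$$
is null. Countably many such balls cover all equilibria with $\alpha\kappa>1$, so this will finish the proof.

Let $\beta$ be the smallest positive eigenvalue of $J$, and let $v$ be a unit eigenvector for it. The eigenvalue equation shows that $v=L(y)f$ for some $f$. Fix a small $\eta\le\min(1,\beta/4)$, depending only on $J$. Choose $B$ so that (S3) holds and $|L(y')f-v|\le\eta/2$ for $y'\in B$. We will use the perturbation
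$$
\theta_t=An^{-1/2}f\,\mathbf 1\{n<t\le2n\}.
$$
Since $L$ is the derivative of $q$ with respect to $\mu$, for fixed $A$ and large $n$ we have
$$
|q_t(y')-q(y')-An^{-1/2}v|\le\eta An^{-1/2},\qquad y'\in B,\quad n<t\le2n .
$$

Assume that $\mathbb P(\mathcal A)>0$, and choose constants in the following order.

- Choose $R$ with $\mathbb P(|S|>R)<\mathbb P(\mathcal A)/2$.
- By Lemma S1, choose $A_0$ so that $\sup_m|M_{n,m}|\le A_0n^{-1/2}$ has conditional probability at least $3/4$ whenever $|S_n|\le R$, with or without perturbation.
- Take $A$ to be a large multiple of $A_0$, and then take $\epsilon>0$ small.

By Lévy's zero–one law, for every large $n$ there is a history up to time $n$ with $|S_n|\le R$ and $\mathbb P(\mathcal A\mid\mathcal F_n)>1-\epsilon$. The perturbed continuation of this history has relative entropy at most $C\sum_t|\theta_t|^2\le CA^2$ with respect to the original one. Its probability of $\mathcal A^c$ is therefore at most $(CA^2+\log2)/\log(1/\epsilon)$, which is below $1/2$ for small $\epsilon$.

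Consequently, there exist an original continuation $Y$ and a perturbed continuation $Y'$ that both stay in $B$ and both obey the noise bound. Put
$$
\zeta_t=Y'(t)-Y(t)-(M'_{n,t}-M_{n,t}).
$$
This sequence is bounded, $\zeta_n=0$, and
$$
\zeta_t=\zeta_{t-1}+a_t\big(J\zeta_{t-1}+An^{-1/2}v\,\mathbf 1\{t\le2n\}+r_t\big),
$$
where
$$
|r_t|\le\eta|\zeta_{t-1}|+n^{-1/2}\big(CA_0+\eta A\,\mathbf 1\{t\le2n\}\big).
$$
For large $n$, the sum of $a_t$ over $n<t\le2n$ lies in $[1/2,1]$. Gronwall's inequality gives $|\zeta_t|\le C(A+A_0)n^{-1/2}$ on this range. Solving the linear recursion then gives
$$
\zeta_{2n}=n^{-1/2}\{c_nAv+O(\eta A+A_0)\},\qquad c_n\ge1/2,
$$
with an implied constant depending only on $J$.

Let $\zeta^+$ and $\zeta^-$ be the projections of $\zeta$ on the positive and nonpositive spectral subspaces of $J$. Put $Q_t=|\zeta_t^+|-|\zeta_t^-|$. Our choices of $\eta$ and $A$ give $Q_{2n}\ge An^{-1/2}/4$. For $t>2n$, induction and $\eta\le\beta/4$ give
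$$
Q_t\ge Q_{t-1}+a_t\Big(\frac\beta2Q_{t-1}-2CA_0n^{-1/2}\Big)\ge\Big(1+\frac{\beta a_t}4\Big)Q_{t-1}.
$$
Thus $Q_t\to\infty$, which contradicts boundedness. ∎

### B. Proof of Theorem 2 (Gaussian Softmax Inequality)

Let $U(x)=1/(1+e^{-x})$, so that $U'=U(1-U)$. Write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density and $\Phi$ for the standard normal distribution function. The first lemma is the case $n=2$.

**Lemma S2.** *The function $u(m)=\mathbb EU(m+\sigma Z)$ satisfies $u'\ge\lambda(\sigma)\,u(1-u)$, with equality at $m=0$.*

*Proof.* Equality at zero follows from $u(0)=1/2$ and $4U'(x)=\operatorname{sech}^2(x/2)$. Put
$$
w(x)=\frac{x^2}{2\sigma^2}+\log\cosh\frac x2,\qquad K(b)=\log\int e^{bx-w(x)}dx .
$$
With $b=m/\sigma^2$, we have $\log\{u/(1-u)\}=K(b+\frac12)-K(b-\frac12)$. Therefore
$$
\frac{u'}{u(1-u)}=\frac1{\sigma^2}\int_{b-1/2}^{b+1/2}K''.
$$
Since $K''$ is even, it suffices to prove that $K'''(b)\ge0$ for $b>0$.

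Let $\pi_b\propto e^{bx-w(x)}$ be the tilted probability density, and let $\bar x>0$ be its mean. The function $w''$ is even and decreasing in $|x|$. Hence $s\mapsto\log\{\pi_b(\bar x+s)/\pi_b(\bar x-s)\}$ is convex on $[0,\infty)$ and vanishes at zero. The difference $\delta(s)=\pi_b(\bar x+s)-\pi_b(\bar x-s)$ also satisfies $\int_0^\infty s\,\delta(s)\,ds=0$. So there is a finite $s_0$ with $\delta\le0$ before $s_0$ and $\delta\ge0$ after it. It follows that
$$
K'''(b)=\int_0^\infty s^3\delta(s)\,ds=\int_0^\infty s(s^2-s_0^2)\,\delta(s)\,ds\ge0 .\qquad∎
$$

The second lemma allows the logistic curve to be flattened and to jump.

**Lemma S3.** *Let $V:\mathbb R\to(0,1)$ be nondecreasing. Let $\mathsf n$ be the measure $V(1-V)\,dx$ plus finitely many positive atoms, and suppose that $dV\le\mathsf n$. Then, with $u=\int V\varphi_\sigma$,*
$$
\int\varphi_\sigma\,d\mathsf n\ge\lambda(\sigma)\,u(1-u).
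$$

*Proof.* For $s>0$, let $U_s$, $V_s$ and $n_s$ be the convolutions of $U$, $V$ and $\mathsf n$ with $\varphi_{\sqrt s}$. All three are annihilated by $\mathcal H=\partial_s-\frac12\partial_x^2$, and $0\le V_s'\le n_s$.

Define the smooth function $\Lambda$ on $(0,\infty)\times(0,1)$ by $U_s'=\Lambda(s,U_s)$. It has three properties.

- By Jensen's inequality, $0<\Lambda(s,v)\le v(1-v)$.
- The function $U_s'$ is log-concave, being a convolution of log-concave densities. Since $\Lambda_v(s,U_s)=U_s''/U_s'$, this gives $\Lambda_{vv}\le0$.
- Applying $\mathcal H$ to the defining identity gives $\Lambda_s=\frac12\Lambda^2\Lambda_{vv}$.

Put $\mathcal D(s,x)=n_s(x)-\Lambda(s,V_s(x))$. Then
$$
\mathcal H\mathcal D=\tfrac12|\Lambda_{vv}|\,\{\Lambda^2-(V_s')^2\}.
$$
Wherever $\mathcal D\le0$, we have $0\le V_s'\le n_s\le\Lambda$, and hence $\mathcal H\mathcal D\ge0$.

Suppose that $\mathcal D(\sigma^2,0)<0$. Let $B$ be a standard Brownian motion, and stop the process $\mathcal D(\sigma^2-r,B_r)$, $0\le r<\sigma^2$, when it first reaches zero. By Itô's formula, the stopped process is a supermartingale with values in $[-1/4,0]$.

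Almost surely $B_{\sigma^2}$ is not an atom of $\mathsf n$, so $V$ is continuous there. The first property of $\Lambda$ then gives $\liminf_{r\uparrow\sigma^2}\mathcal D(\sigma^2-r,B_r)\ge0$. The stopped process therefore tends to zero, which is impossible for a bounded supermartingale with a negative initial value.

Hence $\int\varphi_\sigma\,d\mathsf n\ge\Lambda(\sigma^2,u)$, and Lemma S2 completes the proof. ∎

We also use the following case of Klartag's localization theorem [12, Theorem 1.2], for Lebesgue measure.

> *Let $\chi$ be a function on $\mathbb R^m$, $m\ge2$, with $\int(1+|x|)|\chi|\,dx<\infty$ and $\int\chi\,dx=0$. Then Lebesgue measure is a mixture of measures, called needles. Almost every needle is either supported on a point or has a smooth positive log-concave density on an open interval of a line. The integral of $\chi$ against almost every needle is zero.*

*Step 1: reformulation.* Put
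$$
\tau=G_i-G_j,\qquad \Pi=P_i+P_j,\qquad u=\frac{y_i}{y_i+y_j},
$$
and abbreviate $U=U(\tau)$. Then $P_i=\Pi U$ and $\mathbb E[\Pi(U-u)]=0$. Rescale $f$ so that $f_i=1-u$ and $f_j=-u$. Inequality (2) becomes
$$
\mathbb E[\Pi\,U(1-U)]+\mathbb E[\Pi(1-\Pi)(U-u)^2]\ge\lambda(\sigma)\,u(1-u)\,\mathbb E\Pi.\tag{S4}
$$
For $n=2$, this is Lemma S2, including the equality statement. Assume from now on that $n\ge3$.

Write $G$ as an affine function of a standard Gaussian vector $\mathbf Z$. Let $X$ be an independent random variable with distribution function $U$. Its density is log-concave. Define
$$
r=X+\log\sum_{k\ne i,j}e^{G_k-G_j},\qquad \psi=r-\log(1+e^\tau).
$$
The function $r$ is convex in $(\mathbf Z,X)$, and
$$
\mathbb P(\psi<\epsilon\mid\mathbf Z)=U\Big(\log\frac\Pi{1-\Pi}+\epsilon\Big).
$$
By dominated convergence, (S4) is equivalent to
$$
\mathbb E[U(1-U);\psi<0]+\liminf_{\epsilon\downarrow0}\frac1\epsilon\,\mathbb E[(U-u)^2;\,0\le\psi<\epsilon]\ \ge\ \lambda(\sigma)\,u(1-u)\,\mathbb P(\psi<0).\tag{S5}
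$$
The identity $\mathbb E[\Pi(U-u)]=0$ becomes
$$
\mathbb E[U-u;\,\psi<0]=0.\tag{S6}
$$

*Step 2: reduction to a line.* Apply the localization theorem to the product of $(U-u)\mathbf 1\{\psi<0\}$ and the density of $(\mathbf Z,X)$. Multiply each needle by that density and normalize. This writes the law of $(\mathbf Z,X)$ as a mixture of probability measures, almost all of which satisfy (S6) with the same $u$. By Fatou's lemma, it is enough to prove (S5) for each of them.

If $\{\psi<0\}$ is null on a needle, there is nothing to prove. Otherwise, if $\tau$ is constant on the needle, then (S6) gives $U=u$, and (S5) follows from $\lambda\le1$.

In the remaining case, parametrize the needle by $\tau$, and let $\pi(\tau)$ be its density. The gradient of $\tau$ with respect to $\mathbf Z$ has length $\sigma$, so $|d\mathbf Z/d\tau|\ge1/\sigma$ along the needle. The factors of $\pi$ other than the Gaussian one are log-concave. Hence
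$$
(\log\pi)''\le-\sigma^{-2}.\tag{S7}
$$
On the needle, $\psi$ has the sign of a finite linear combination of real exponentials in $\tau$. Therefore $\Omega=\{\psi<0\}$ is a finite union of open intervals. Put $\omega=\int_\Omega\pi>0$. By a *gap* we mean a closed interval of positive length between two consecutive components of $\Omega$.

*Step 3: the contribution of a gap.* Let $[\tau_1,\tau_2]$ be a gap, and write $U_k=U(\tau_k)$. The function $\log(1+e^\tau)$ is strictly convex with derivative $U$. Its chord over the gap therefore has slope $\theta\in(U_1,U_2)$. The convex function $r$ agrees with it at both endpoints, so $r$ lies below this chord. On the gap we obtain
$$
0\le\psi(\tau)\le\min\{(\theta-U_1)(\tau-\tau_1),\ (U_2-\theta)(\tau_2-\tau)\}.
$$
The gap thus contributes to the lower limit in (S5) at least
$$
\pi(\tau_1)\frac{(u-U_1)^2}{\theta-U_1}+\pi(\tau_2)\frac{(U_2-u)^2}{U_2-\theta}\ \ge\ \min\{\pi(\tau_1),\pi(\tau_2)\}\,(U_2-U_1),\tag{S8}
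$$
where the inequality is Cauchy–Schwarz.

*Step 4: closing the gaps.* Let $\mathcal I=\varphi_1\circ\Phi^{-1}$. This function is concave, vanishes at $0$ and $1$, and satisfies $\mathcal I\mathcal I''=-1$.

Let $\Gamma$ be the distribution function of $\pi$. By (S7), the function $\mathcal J=\pi\circ\Gamma^{-1}$ satisfies $\mathcal J\mathcal J''\le-\sigma^{-2}$. If $\mathcal J-\mathcal I/\sigma$ took a negative value, it would have a negative interior minimum. At that point $\mathcal J''<\mathcal I''/\sigma$, which is impossible. Hence $\pi\ge\mathcal I(\Gamma)/\sigma$. This is the one-dimensional case of the isoperimetric inequality in [13].

Let $\Gamma_\Omega$ be the distribution function of $\pi$ conditioned on $\Omega$. Then $\Gamma$ is a convex combination of $\Gamma_\Omega$, with weight $\omega$, and a function with values in $[0,1]$. Concavity gives $\mathcal I(\Gamma)\ge\omega\,\mathcal I(\Gamma_\Omega)$. Consequently, the map $x(\tau)=\sigma\Phi^{-1}(\Gamma_\Omega(\tau))$ satisfies
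$$
\varphi_\sigma(x(\tau))\le\pi(\tau)/\omega\tag{S9}
$$
on the convex hull of $\Omega$.

This map is constant on each gap. On $\Omega$, its derivative is $\pi/\{\omega\varphi_\sigma(x)\}\ge1$. Its generalized inverse $\mathcal T$ therefore jumps across each gap and is $1$-Lipschitz between jumps. Moreover, $\mathcal T$ sends $\mathcal N(0,\sigma^2)$ to $\pi$ conditioned on $\Omega$.

Put $V=U\circ\mathcal T$. By (S6), $\int V\varphi_\sigma=u$. Also,
$$
dV\le\mathsf n:=V(1-V)\,dx+\sum_{\text{gaps}}(U_2-U_1)\,\delta_{x(\tau_1)}.
$$
Apply Lemma S3, and use (S9) at both ends of each gap. This gives
$$
\omega\,\lambda(\sigma)\,u(1-u)\le\int_\Omega U(1-U)\,\pi+\sum_{\text{gaps}}\min\{\pi(\tau_1),\pi(\tau_2)\}\,(U_2-U_1).
$$
Together with (S8), this proves (S5), and hence (2). The second form of the theorem follows from the variance decomposition (1), since $\operatorname{Var}_yf=1/y_i+1/y_j$ for the original $f$. ∎

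### C. Proof of Theorem 3 (Exclusion Radius)

Let $y$ be an equilibrium whose support $H$ contains distinct nodes $i$ and $j$. Apply Theorem 2 to $G_k=\alpha\log y_k+\mu_k+S_k$, $k\in H$. The softmax of this vector has mean $y$, so
$$
\kappa(y)\ge\lambda\big(\sqrt{2g(h_{ij})}\big)=1/\alpha_c(h_{ij}).
$$
By Theorem 1(ii), almost surely any two hubs satisfy $\alpha\le\alpha_c(h_{ij})$. This proves (i).

If $\mu_i=\mu_j$, symmetry of $S_i-S_j$ makes $y=(e_i+e_j)/2$ an equilibrium. Its index is
$$
\kappa(y)=4\,\mathbb EU'(S_i-S_j)=1/\alpha_c(h_{ij}).
$$
When $h_{ij}>h_*(\alpha)$, we have $\alpha\kappa(y)<1$, and Theorem 1(ii) gives (ii). Part (iii) follows from (i), and from (ii) applied to a pair at distance $h_{\max}$. ∎

### D. Proof of Theorem 4 (Size and Number of Hubs)

Fix an equilibrium $y$ and work on its support. Write $S_k=v_k^\top\mathbf Z$, with $\mathbf Z$ standard Gaussian. The gradient of $\log P_i$ with respect to $\mathbf Z$ is $\sum_kP_k(v_i-v_k)$, which has length at most $\sqrt{2\gamma}$. Gaussian concentration gives
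$$
\mathbb EP_i^m\le\exp(m\,\mathbb E\log P_i+m^2\gamma).
$$
Put $R_i=P_i/y_i$. Taking $m=4$ and $m=1$, and using Jensen's inequality, we obtain
$$
\|R_i\|_4\le e^{4\gamma},\qquad \mathbb E[P_iP_j]\ge e^{-2\gamma}y_iy_j.\tag{S10}
$$

*Part (i).* Let $X=S_j-S_i$ and $b=\mathbb E[R_ie^X]$. Since $\mathbb ER_j=1$, we have $bR_j=R_ie^X$. Hence
$$
R_j-R_i=R_i(e^X-1)-(b-1)R_j,\qquad b-1=\mathbb E[R_i(e^X-1)].
$$
We also have $\|e^X-1\|_4\le C_\gamma\sqrt{g(h_{ij})}$. Hölder's inequality and (S10) now give
$$
\mathbb E(R_i-R_j)^2\le C_\gamma\,g(h_{ij}).
$$
If $\alpha\kappa(y)\le1$, then (1) with $f=e_i/y_i-e_j/y_j$ gives
$$
\mathbb E(R_i-R_j)^2\ge(1-1/\alpha)(1/y_i+1/y_j).
$$
These two bounds and Theorem 1(ii) prove (3). Since $g\le\gamma$ and the shares sum to one, the bound on the number of hubs follows.

*Upper bound in (ii).* Suppose that there are $k\ge2$ hubs in $[0,1]^d$. Let $h_i$ be the distance from hub $i$ to the nearest other hub. The open balls of radii $h_i/2$ about the hubs are disjoint, so $\sum_ih_i^d\le C$. By Jensen's inequality, $\sum_i1/h_i\ge ck^{1+1/d}$. Using $g(h)\le\gamma h/\xi$ in (3), we find
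$$
1=\sum_ip_i\ge c(\alpha-1)\sum_i\frac1{h_i}\ge c(\alpha-1)\,k^{1+1/d}.
$$

*Lower bound in (ii).* Place $k=n^d$ nodes on the grid $n^{-1}\{1,\dots,n\}^d$, where $n\ge2$. The function $\mu\mapsto\mathbb E\log\sum_ie^{\mu_i+S_i}$ is at least $\max_i\mu_i$, so it attains its minimum on the hyperplane $\sum_i\mu_i=0$. At a minimizer, all its partial derivatives equal $1/k$. For this $\mu$, the uniform vector $y$ is an equilibrium for every $\alpha$.

Let $\sum_if_i=0$ and $L=L(y)$. By (S10),
$$
f^\top Lf=\tfrac12\sum_{i,j}\mathbb E[P_iP_j](f_i-f_j)^2\ge e^{-2\gamma}|f|^2/k .
$$
Hence $|Lf|\ge e^{-2\gamma}|f|/k$. Gaussian integration by parts gives $\operatorname{Cov}(S,f^\top P)=\Sigma Lf$. Projecting $f^\top P$ on the linear functions of $S$ therefore yields
$$
\operatorname{Var}(f^\top P)\ge(Lf)^\top\Sigma\,(Lf).
$$

The exponential covariance has spectral density proportional to $(1+\xi^2|\omega|^2)^{-(d+1)/2}$. On $[-\pi n,\pi n]^d$, this density is at least $cn^{-d-1}$. Parseval's identity gives, for every $z\in\mathbb R^k$,
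$$
z^\top\Sigma z\ge cn^{-d-1}\int_{[-\pi n,\pi n]^d}\Big|\sum_jz_je^{\mathrm i\,\omega\cdot x_j}\Big|^2d\omega=c(2\pi)^dn^{-1}|z|^2 .
$$
Since $\operatorname{Var}_yf=|f|^2/k$, these estimates give $\operatorname{Var}(f^\top P)\ge cn^{-d-1}\operatorname{Var}_yf$. By (1),
$$
\kappa(y)\le1-cn^{-d-1}.
$$
Thus $\alpha\kappa(y)<1$ whenever $n^{d+1}<c/(\alpha-1)$. In that case, Theorem 1(ii) shows that all $n^d$ nodes are hubs with positive probability. Taking the largest such $n$ proves the lower bound for $\alpha$ near one. For the remaining $\alpha\le2$, it follows from $k_{\max}\ge1$ after decreasing $c$. ∎
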